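# A Short Proof and a Correction of the Rates for Distribution Function $L^1$-Deconvolution with Known Ordinary Smooth Errors

Claude

*Autonomous unpublished manuscript*

**Abstract -** Scricciolo (2025) states upper and lower bounds on the $L^1(\mathbb R^d)$-risk for deconvolving a distribution function. We show that the upper bound is false for every $d\ge2$, because the risk is infinite. We give a short, self-contained proof of the stated upper bound for $d=1$. The same proof gives a corrected bound on cubes in every dimension, with fewer assumptions on the signal. It compares the estimator with the empirical distribution function of the noisy data and needs no splitting of frequencies. The stated lower bound is proved in a few lines for every $d$, and we also strengthen it to a bound on a fixed cube.

**Keywords:** deconvolution, empirical distribution function, $L^1$-risk, minimax rates, Plancherel identity.

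## 1. Introduction

Consider a sample from the convolution model in $\mathbb R^d$, $d\ge1$,

$$\mathbf Y_i=\mathbf X_i+\boldsymbol\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$

in which

- the signals $\mathbf X_i$ are i.i.d., with unknown law $\mu_X$ and distribution function $F_X$;
- the errors $\boldsymbol\varepsilon_i$ are i.i.d., with known law $\mu_\varepsilon$, and are independent of the signals.

The aim is to estimate $F_X$. The loss is measured by

$$\|u\|_1=\int_{\mathbb R^d}|u|\qquad\text{or}\qquad\|u\|_D=\int_D|u|,$$

where $D$ will usually be the cube $Q_T=[-T,T]^d$.

For the loss $\|\cdot\|_1$, Scricciolo [10] states an upper bound on the risk of the integrated deconvolution kernel estimator (Theorem 1 there) and a minimax lower bound (Theorem 2 there). **The upper bound cannot be proved as stated, since it is false for $d\ge2$.** We establish the following.

- For $d=1$, the upper bound holds as stated (Theorem 1).
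- For $d\ge2$, it fails for every admissible signal (Proposition 1). The stated rate does hold on $Q_T$, with a necessary factor $T^{d-1}$, and it can be improved (Theorem 1).
- For every $d$, the lower bound holds as stated (Theorem 2), and it remains true on $Q_1$ (Theorem 3).

### 1.1. Assumptions on the Noise

The conditions are those of [10].

- The noise has independent coordinates, whose characteristic functions we denote by $\varphi_{\varepsilon,j}$:
$$\mu_\varepsilon=\mu_{\varepsilon,1}\otimes\dots\otimes\mu_{\varepsilon,d}.\tag{2}$$
- For some $\beta_1,\dots,\beta_d>0$,
$$(1+|t|)^{-\beta_j}\lesssim|\varphi_{\varepsilon,j}(t)|\lesssim(1+|t|)^{-\beta_j},\qquad t\in\mathbb R.\tag{3}$$
- Each $r_j:=1/\varphi_{\varepsilon,j}$ is of class $C^2$, and
$$|r_j^{(l)}(t)|\lesssim(1+|t|)^{\beta_j-l},\qquad t\in\mathbb R,\quad l=0,1.\tag{4}$$

Independent Laplace errors are an example, with $\beta_j=2$.

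The univariate upper bound is due to Dedecker, Fischer and Michel [4]. They separate low and high frequencies by a smooth cut-off and treat the two parts by different weighted estimates. The proof in [10] makes the same split and refers to [4], pp. 248-253, for both parts. Frequency splitting also underlies the inversion inequalities of [9] and [12]. The sequel [11] to [10] concerns Nikol'skii classes, and none of its results is used here.

We instead subtract a unit step from the integrated kernel. The step produces the empirical distribution function of the $\mathbf Y_i$, whose $L^1$ bound is classical [6], and one Plancherel identity controls the remainder. The ingredients have precedents. The function $(r_j(t)-1)/t$ appears in the quadratic-risk analysis of Hall and Lahiri [8], condition (3.1). Passing from $L^1$ to a weighted $L^2$ norm is the device behind Esseen's $L^1$ smoothing inequality (see [2]) and is also used in [4]. Our bias argument is the coupling of [4]. The simplification comes from applying the weighted estimate once, to the whole remainder. The proof of Theorem 3 follows the schemes of Assouad [1] and Fan [7], as do those in [3]-[5].

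### 1.2. Notations

The symbol $\lesssim$ hides a constant that is independent of $n$, $T$, the bandwidths and the arguments of the functions involved. We put $\mathcal F[u](t)=\int e^{\mathrm itx}u(x)\,dx$, so the inverse transform carries a factor $(2\pi)^{-1}$. Let $H=1_{[0,\infty)}$ and $w(x)=1+x^2$. Then

$$\int_{\mathbb R}\frac{dx}{w(x)}=\pi,\qquad w(x+y)\le2w(x)w(y).\tag{5}$$

A generic observation is written $\mathbf Y=(Y_1,\dots,Y_d)$ and a generic signal $\mathbf X=(X_1,\dots,X_d)$. Inequalities between vectors are coordinatewise. An estimator is any real, jointly measurable function of the sample and of $\mathbf x\in\mathbb R^d$.

### 1.3. Organization of the Paper

Section 2 proves the upper bound and shows why it must be corrected when $d\ge2$. Section 3 contains the lower bounds, and Section 4 concludes.

## 2. Upper Bound

We use the kernels and the estimator of [10], which we recall first.

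### 2.1. Assumptions on the Kernel

For each $j=1,\dots,d$,

- $K_j$ is a symmetric probability density on $\mathbb R$ with a finite first absolute moment;
- $\varphi_{K,j}:=\mathcal F[K_j]$ vanishes outside $[-1,1]$ and has a Lipschitz derivative.

### 2.2. The Distribution Function Estimator

Given $\mathbf h\in(0,1)^d$, set

$$m_j(t)=\varphi_{K,j}(h_jt)\,r_j(t),\qquad L_j=\mathcal F^{-1}[m_j],\qquad G_j(x)=\int_{-\infty}^xL_j(u)\,du.$$

The function $L_j$ is real and bounded. Since $m_j$ has compact support and a Lipschitz derivative, two integrations by parts give $L_j(x)=O(x^{-2})$ for fixed $h_j$. Hence $G_j$ is well defined and $G_j(+\infty)=m_j(0)=1$. The estimator is

$$\hat F_n(\mathbf x)=\frac1n\sum_{i=1}^n\prod_{j=1}^dG_j(x_j-Y_{i,j}).$$

Its $j$th marginal, $\hat F_{n,j}(x)=n^{-1}\sum_iG_j(x-Y_{i,j})$, estimates the distribution function $F_{X,j}$ of $X_j$.

### 2.3. Rates of Convergence

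The tail condition of [10] is

$$J_j:=\int_0^\infty\sqrt{\mathrm P(|Y_j|>y)}\,dy<\infty,\qquad j=1,\dots,d.\tag{6}$$

Define

$$I_j(h)=\int_{1<|t|\le1/h}\frac{|r_j(t)|^2+|r_j'(t)|^2}{t^2}\,dt,\qquad b=\sum_{j=1}^d(2\beta_j-1)_+,\qquad\kappa=\#\{j:\beta_j=1/2\},$$

and note that $\sum_j[(2\beta_j\vee1)+1]=b+2d$. Under (2)-(4) and (6), for a signal with a density and independent coordinates, Theorem 1 of [10] asserts that

$$\mathrm E\|\hat F_n-F_X\|_1\lesssim\sum_{j=1}^dh_j+\frac1{\sqrt n}\prod_{j=1}^d\sqrt{I_j(h_j)},\tag{7}$$

and that, when every $h_j$ equals $n^{-1/(b+2d)}$,

$$\mathrm E\|\hat F_n-F_X\|_1\lesssim n^{-1/(b+2d)}(\log n)^{\kappa/2}.\tag{8}$$

**Theorem 1.** *Assume (2)-(4) and (6), with $\mu_X$ otherwise arbitrary. For all $n\ge1$, $\mathbf h\in(0,1)^d$ and $T\ge1$,*

$$\mathrm E\|\hat F_n-F_X\|_{Q_T}\lesssim T^{d-1}\Bigg(\sum_{j=1}^dh_j+\frac1{\sqrt n}\prod_{j=1}^d\sqrt{1+I_j(h_j)}\Bigg).\tag{9}$$

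*If $n\ge2$, $s\ge b+2$ and every $h_j$ equals $n^{-1/s}$, then*

$$\mathrm E\|\hat F_n-F_X\|_{Q_T}\lesssim T^{d-1}n^{-1/s}(\log n)^{\kappa/2}.\tag{10}$$

*The constants depend on $\mu_X$ only through $J_1,\dots,J_d$. For $T=1$, condition (6) is unnecessary and the constants do not depend on $\mu_X$. For $d=1$, both (7) and (8) hold.*

**Proof.** Write $G_j=H+g_j$ and $A_j=1+I_j(h_j)$.

*Bounding the remainder $g_j$*

We show that

$$\int_{\mathbb R}w\,g_j^2\lesssim A_j,\tag{11}$$

omitting the index $j$. The function $g$ is bounded and is $O(1/|x|)$, so it lies in $L^2$. Its distributional derivative is $L-\delta_0$. Therefore $\mathcal F[g]=\mathrm iq$, where

$$q(t)=\frac{m(t)-1}t=\int_0^1m'(ut)\,du.$$

On $[-1,1]$, the function $m'$ is bounded and Lipschitz, uniformly in $h<1$. The integral formula thus gives $|q|+|q'|\lesssim1$ almost everywhere there. For $|t|>1$, the identity $q'=(m'-q)/t$ gives

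$$|q|+|q'|\lesssim\frac{1+|m|+|m'|}{|t|}\lesssim\frac{1+(|r|+|r'|)1_{\{|t|\le1/h\}}}{|t|}.$$

By Plancherel's identity, $2\pi\int wg^2=\int(|q|^2+|q'|^2)\lesssim1+I(h)$, which is (11).

*Bounding the bias*

Let $\mathbf X'=(X_j+h_jZ_j)_{j\le d}$, where the $Z_j$ have densities $K_j$ and are independent of each other and of $\mathbf X$. The function $L_j*\mu_{\varepsilon,j}$ has Fourier transform $\varphi_{K,j}(h_jt)$, so it is the density of $h_jZ_j$. By (2) and Fubini's theorem, $\mathrm E\hat F_n$ is the distribution function of $\mathbf X'$.

The indicators $1_{\{\mathbf X\le\mathbf x\}}$ and $1_{\{\mathbf X'\le\mathbf x\}}$ can differ only if some $x_j$ lies between $X_j$ and $X_j'$. Hence

$$\|\mathrm E\hat F_n-F_X\|_{Q_T}\le(2T)^{d-1}\sum_jh_j\,\mathrm E|Z_j|.$$

*Bounding the variance*

Put $V(\mathbf x)=\prod_jG_j(x_j-Y_j)$. Since $\mathrm E|\hat F_n-\mathrm E\hat F_n|\le\sqrt{\operatorname{Var}V/n}$ pointwise, (9) will follow from

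$$\int_{Q_T}\sqrt{\operatorname{Var}V(\mathbf x)}\,d\mathbf x\lesssim T^{d-1}\prod_j\sqrt{A_j}.\tag{12}$$

Replacing the factors $G_j$ by $H$ one at a time, we get

$$V(\mathbf x)=1_{\{\mathbf Y\le\mathbf x\}}+\sum_{k=1}^dR_k(\mathbf x),\qquad R_k(\mathbf x)=g_k(x_k-Y_k)\prod_{j<k}G_j(x_j-Y_j)\prod_{j>k}H(x_j-Y_j).$$

Standard deviation is subadditive, so the terms can be treated separately. By a union bound,

$$\operatorname{Var}1_{\{\mathbf Y\le\mathbf x\}}\le\sum_j\mathrm P(Y_j\le x_j)\,\mathrm P(Y_j>x_j)\le\sum_j\mathrm P(|Y_j|\ge|x_j|).$$

The indicator therefore contributes at most $2(2T)^{d-1}\sum_jJ_j$ to (12).

For the remaining terms, (5) and (11) give, for all $y\in\mathbb R$,

$$\int_{\mathbb R}w(x)g_j(x-y)^2\,dx\lesssim w(y)A_j,\qquad\int_{-T}^TG_j(x-y)^2\,dx\lesssim TA_j.\tag{13}$$

By monotonicity, $y\sqrt{\mathrm P(|Y_k|>y)}\le J_k$, so $\mathrm EY_k^2=\int_0^\infty2y\,\mathrm P(|Y_k|>y)\,dy\le2J_k^2$. We apply the Cauchy-Schwarz inequality and then (13), with $\mathbf Y$ held fixed:

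$$\Big(\int_{Q_T}\sqrt{\mathrm ER_k^2}\,d\mathbf x\Big)^2\le\int_{Q_T}\frac{d\mathbf x}{w(x_k)}\cdot\mathrm E\int_{Q_T}w(x_k)R_k^2\,d\mathbf x\lesssim T^{2(d-1)}(1+2J_k^2)\prod_jA_j.$$

This proves (12), and hence (9). When $T=1$, the second bound in (13) gives (12) without (6), because $(\int_{Q_1}\sqrt{\mathrm EV^2})^2\le2^d\,\mathrm E\int_{Q_1}V^2\lesssim\prod_jA_j$.

*Choosing the bandwidths*

By (4), $I_j(h)\lesssim\int_1^{1/h}t^{2\beta_j-2}\,dt$. For the common bandwidth $h=n^{-1/s}$, this gives $\prod_jA_j\lesssim h^{-b}(\log n)^\kappa$. Since $n^{-1/2}h^{-b/2}=h^{(s-b)/2}\le h$, we obtain (10).

Finally, let $d=1$ and send $T\to\infty$. Then (10) with $s=b+2$ becomes (8). To pass from (9) to (7), note that $|r_1|\ge1$. Thus $I_1(h)\ge1$ if $h\le1/2$, while $n^{-1/2}\le2h$ if $h>1/2$. □

**Remark 1.** For $d=1$, the variance step is the single inequality

$$\int_{\mathbb R}\sqrt{\operatorname{Var}G(x-Y)}\,dx\le\int_{\mathbb R}\sqrt{F_Y(1-F_Y)}+\Big(2\pi\,\mathrm Ew(Y)\int_{\mathbb R}wg^2\Big)^{1/2},$$

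where $F_Y$ is the distribution function of $Y$. Together with (11), it replaces the estimates that [10] takes from [4].

**Remark 2.** In any dimension, $1+I_j$ may be replaced by $I_j$ in (9) when $h_j\le1/2$. The choice $s=b+2d$ gives the bandwidth and the rate of [10]. For $d\ge2$, the choice $s=b+2$ is strictly better. Its exponent is the one obtained by formally setting the smoothness to zero in the rate announced in [11].

The factor $T^{d-1}$ cannot be reduced.

**Proposition 1.** *Assume (2)-(4) and let $\mu_X$ have a density. For every $n\ge1$ and $\mathbf h\in(0,1)^d$,*

$$\liminf_{T\to\infty}T^{1-d}\,\mathrm E\|\hat F_n-F_X\|_{Q_T}>0.$$

*In particular, if $d\ge2$, then $\mathrm E\|\hat F_n-F_X\|_1=\infty$, and (7) and (8) are false.*

**Proof.** A change of variables gives

$$T^{1-d}\|\hat F_n-F_X\|_{Q_T}\ge\int_{-T}^T\int_{(0,1]^{d-1}}|(\hat F_n-F_X)(x,T\mathbf u)|\,d\mathbf u\,dx.$$

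As $T\to\infty$, the integrand tends to $|\hat F_{n,1}(x)-F_{X,1}(x)|$. By Fatou's lemma, the lower limit in the statement is at least $\mathrm E\int_{\mathbb R}|\hat F_{n,1}-F_{X,1}|$.

Suppose this is zero, and fix $t\ne0$ with $m_1(t)\ne0$. Taking Fourier-Stieltjes transforms gives, almost surely,

$$\frac{m_1(t)}n\sum_{i=1}^ne^{\mathrm itY_{i,1}}=\mathrm Ee^{\mathrm itX_1}.$$

The right side is constant. The left side has variance $|m_1(t)|^2(1-|\mathrm Ee^{\mathrm itY_1}|^2)/n$, which is positive because $Y_1$ has a density. This is a contradiction. □

**Remark 3.** Two steps of the proof in [10] fail. The bias bound omits the integration over the other $d-1$ variables, which produces our factor $(2T)^{d-1}$. Also, the terms $T_{1,j}$ in equation (9) of [10] contain a second moment where the corresponding term of [4] contains a variance. Their integrands tend to $1$ at $+\infty$, so these terms are infinite.

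## 3. Lower Bound

For $M>0$, let $\mathcal B(M)$ consist of the laws on $\mathbb R^d$ with a density bounded by $M$, and let $\mathcal B_\otimes(M)$ be the subclass of product laws. Under (2)-(4), with all $\beta_j\ge1/2$, Theorem 2 of [10] asserts that some $C>0$ satisfies

$$\liminf_{n\to\infty}n^{1/\sum_j(2\beta_j+1)}\sup_{\mu_X\in\mathcal B(M)}\mathrm E\|\tilde F_n-F_X\|_1\ge C\tag{14}$$

for all estimators $\tilde F_n$. The classical two-point argument gives more.

**Theorem 2.** *For every $d\ge1$, $n\ge1$, $M>0$, noise law $\mu_\varepsilon$ and estimator $\tilde F_n$,*

$$\sup_{\mu_X\in\mathcal B_\otimes(M)}\mathrm E\|\tilde F_n-F_X\|_1=\infty.$$

*In particular, (14) holds.*

**Proof.** Let $\mu_0$ be uniform on $[0,M^{-1/d}]^d$, with marginal distribution function $U$. For $\tau>0$, let $\mu_\tau$ be the average of $\mu_0$ and its translate by $(\tau,0,\dots,0)$. Both laws belong to $\mathcal B_\otimes(M)$. Since $\mu_\tau\ge\mu_0/2$, the laws of the sample satisfy $\mathrm P_\tau\ge2^{-n}\mathrm P_0$. By the triangle inequality, the distribution functions $F_0$ and $F_\tau$ satisfy

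$$\mathrm E_0\|\tilde F_n-F_0\|_1+\mathrm E_\tau\|\tilde F_n-F_\tau\|_1\ge2^{-n}\|F_0-F_\tau\|_1=2^{-n-1}\tau\Big(\int_{\mathbb R}U\Big)^{d-1}.$$

The right side is infinite if $d\ge2$. If $d=1$, let $\tau\to\infty$. □

**Remark 4.** With Laplace noise, $\mu_0$ and $\mu_1$ satisfy all the hypotheses of Theorem 1 of [10]. Hence no other estimator can satisfy (8) when $d\ge2$.

Theorem 2 uses only the unboundedness of the domain. The next result concerns a fixed cube, where the minimax risk is finite. It gives a second proof of (14), since $2\max_j\beta_j+1\le\sum_j(2\beta_j+1)$.

**Theorem 3.** *Assume (2)-(4), and let $\beta=\max_j\beta_j$ and $M>0$. Then*

$$\inf_{\tilde F_n}\ \sup_{\mu_X\in\mathcal B_\otimes(M)}\mathrm E\|\tilde F_n-F_X\|_{Q_1}\gtrsim n^{-1/(2\beta+1)}.$$

*If $\beta>1/2$, this order is attained.*

**Proof.** We may suppose that $\beta=\beta_1$. Write $\varphi=\varphi_{\varepsilon,1}$. Since $\varphi'=-r_1'\varphi^2$, conditions (3) and (4) give $|\varphi(t)|+|\varphi'(t)|\lesssim|t|^{-\beta}$.

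*The hypotheses*

Let $p$ be a centred Cauchy density with $(2p(0))^d\le M$. Take a nonzero real $\rho\in C_c^\infty(0,1)$ and an integer $\ell\ge\beta+1$. Put $\psi=\rho^{(\ell)}$ and $\Phi=|\mathcal F[\psi]|+|\mathcal F[\psi]'|$. Then $\Phi$ decreases rapidly at infinity and is $O(|t|^\beta)$ at zero.

Set $N=\lceil n^{1/(2\beta+1)}\rceil$, $h=1/N$ and $\psi_k(x)=\psi(x/h-k)$. Define

$$f_\theta=p+c\sum_{k=0}^{N-1}\theta_k\psi_k,\qquad\theta\in\{0,1\}^N.$$

The $\psi_k$ have integral zero and disjoint supports in $[0,1]$. So for small $c>0$, independent of $n$, each $f_\theta$ is a density between $p/2$ and $2p$. The law with density $f_\theta(x_1)\prod_{j\ge2}p(x_j)$ then lies in $\mathcal B_\otimes(M)$. Let $F_\theta$ be its distribution function and $\mathrm P_\theta$ the law of the sample.

*Bounding the divergence*

Let $\theta$ and $\theta'$ differ only at $k$. By (5), $f_\theta*\mu_{\varepsilon,1}\gtrsim1/w$. The transform $\mathcal F[\psi_k](t)=he^{\mathrm ikht}\mathcal F[\psi](ht)$ and its derivative are both bounded in modulus by $h\Phi(ht)$. By Plancherel's identity, the $\chi^2$-divergence for one observation is

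$$c^2\int\frac{(\psi_k*\mu_{\varepsilon,1})^2}{f_\theta*\mu_{\varepsilon,1}}\lesssim c^2\int w\,(\psi_k*\mu_{\varepsilon,1})^2\lesssim c^2h^2\int\Phi(ht)^2|t|^{-2\beta}\,dt\lesssim c^2h^{2\beta+1},$$

with constants independent of $c$. Fix $c$ so small that this divergence is at most $1/n$. Then $\chi^2(\mathrm P_{\theta'},\mathrm P_\theta)\le(1+1/n)^n-1\le e-1$, and so

$$\int\min(d\mathrm P_\theta,d\mathrm P_{\theta'})\ge1-\tfrac12\sqrt{e-1}\ge\tfrac13.$$

*Bounding the risk*

Let $D_k=[kh,(k+1)h)\times[-1,1]^{d-1}$. By symmetry, the distribution function of $p$ has integral $1$ over $[-1,1]$. The triangle inequality therefore yields

$$\mathrm E_\theta\|\tilde F_n-F_\theta\|_{D_k}+\mathrm E_{\theta'}\|\tilde F_n-F_{\theta'}\|_{D_k}\ge\frac13\|F_\theta-F_{\theta'}\|_{D_k}=\frac{ch^2}3\int|\rho^{(\ell-1)}|.$$

Averaging over $\theta$ and summing over the $1/h$ disjoint sets $D_k\subset Q_1$ gives

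$$\max_\theta\mathrm E_\theta\|\tilde F_n-F_\theta\|_{Q_1}\gtrsim h\gtrsim n^{-1/(2\beta+1)}.$$

*Attaining the bound*

Let $\beta>1/2$, $n\ge2$ and $h_j=n^{-1/[(2\beta_j\vee1)+1]}$. By Theorem 1 with $d=T=1$, each $\hat F_{n,j}$ has risk $\lesssim n^{-1/(2\beta+1)}$ on $[-1,1]$, uniformly in $\mu_X$. Truncate each $\hat F_{n,j}$ to take values in $[0,1]$, and let $\tilde F_n$ be the product of the truncated marginals. For a product law,

$$|\tilde F_n(\mathbf x)-F_X(\mathbf x)|\le\sum_j|\hat F_{n,j}(x_j)-F_{X,j}(x_j)|.$$

Integrating over $Q_1$ and taking expectations completes the proof. □

## 4. Conclusion

Subtracting a unit step from the integrated kernel reduces the upper bound to the classical bound for an empirical distribution function and one weighted Plancherel estimate. This proves the upper bound of [10] for $d=1$, the only dimension in which it is true, and a corrected bound on cubes for every $d$. The signal needs neither a density nor independent coordinates.

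The lower bound of [10] holds in every dimension. On a fixed cube, the minimax rate over product laws with bounded densities is $n^{-1/(2\max_j\beta_j+1)}$ whenever $\max_j\beta_j>1/2$. For signals with dependent coordinates, Theorems 1 and 3 in general leave a gap, which we do not close.
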